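\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale={0.74,0.78}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\mathrm d}
\newcommand{\p}{\mathrm P}
\newcommand{\e}{\mathrm E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ex}{\mathfrak e}
\newcommand{\fru}{\mathfrak u}
\newcommand{\rec}{\mathsf r}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
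\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Noise-free observation and unbounded rates]
{Optimal control of pure jump processes with noise-free observation and unbounded rates: a sharp separation bound and existence of optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the control of a pure jump process $X$ on a Borel space, observed through $Y=h(X)$, with a bounded Borel cost rate $f$ discounted at rate $\beta$. The jump rates are Borel and bounded in the action at each state, but otherwise arbitrary, so $X$ may explode at a time $\zeta$. We prove that the value of the original problem exceeds the value given by the separated problem by at most $\beta^{-1}\sup f^+\cdot\sup\e\,e^{-\beta\zeta}$, and that this bound is sharp. The separation formula, previously stated for bounded rates and continuous data, therefore holds whenever no strategy explodes or $f\le0$. The Bellman operator has a unique bounded lower semianalytic fixed point if and only if no ordinary control makes the jumps of $Y$ accumulate. Finally, consider non-explosive models with compact action space, whose rates are continuous in total variation and whose cost is lower semicontinuous in the action. An optimal control exists if $h$ is a sufficient statistic for the action at observed jumps. If this fails on a level set of $h$ with at least two points, some such model with the same exit rates from that set has no optimal control.
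\end{abstract}

\maketitle

\noindent\textbf{Keywords:} partial observation, pure jump processes, unbounded rates, explosion, relaxed controls, sufficient statistics.

\noindent\textbf{AMS 2020:} 93E11, 93E20, 60J76, 90C40

\section{Introduction}

The subject of this paper is a discounted control problem for a pure jump process under noise-free partial observation. The \emph{unobserved process} $X$ lives in a Borel space $I$, starts with law $\mu$ and jumps according to a rate kernel $\lambda(x,u,\dd z)$, where $u\in U$ is the action. The \emph{observed process} is $Y_t=h(X_t)$. An \emph{admissible control} $\sigma$ is a process with values in the probability measures on $U$, predictable for the filtration of $Y$. It is \emph{ordinary} if its values are Dirac masses. The cost is
\begin{equation}\label{eq:J}
J(\mu,\sigma)=\e_\mu^\sigma\int_0^\zeta e^{-\beta t}\int_U f(X_t,u)\,\sigma_t(\dd u)\,\dd t,
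\end{equation}
where $\zeta$ is the explosion time of $X$. We call $V(\mu)$ and $V_0(\mu)$ its infima over admissible and over ordinary controls.

Filtering leads to a fully observed \emph{separated problem}, with value function $v$. The main result of Calvia \cite[Theorems 4.6 and 4.7]{C20} is the separation formula
\begin{equation}\label{eq:formula}
V(\mu)=\hat v(\mu):=\int v(H_y[\mu])\,\mu\circ h^{-1}(\dd y),
\end{equation}
where $H_y[\mu]$ is $\mu$ conditioned on $h=y$. It comes with the characterization of $v$ as the unique fixed point of a Bellman operator $\cG$ and with the existence of an optimal stationary policy. The hypotheses are that $U$ is compact, that $\lambda$ is bounded and continuous in $u$ in total variation, and that $f$ is bounded and uniformly continuous. Bounded rates exclude, for instance, infinite-server queues and open reaction networks.

We assume only that the data are Borel, that $f$ is bounded and that $\sup_u\lambda(x,u,I)<\infty$ for each $x$. Our first result (Theorem~\ref{th:sep}) is
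\begin{equation}\label{eq:main}
\hat v(\mu)\le V(\mu)\le V_0(\mu)\le\hat v(\mu)+\frac{\sup f^+}{\beta}\,\ex(\mu),
\qquad \ex(\mu):=\sup_\sigma\e^\sigma_\mu e^{-\beta\zeta}.
\end{equation}
The last supremum is over \emph{strategies}, that is, controls which are also told the action that caused each observed jump. Thus \eqref{eq:formula} holds if no strategy explodes, and it holds regardless of explosion if $f\le0$. In general it fails, and the bound in \eqref{eq:main} is sharp already for $V-\hat v$ (Proposition~\ref{prop:sharp}).

Second, $\cG$ need no longer be a contraction. We show that it has a unique bounded lower semianalytic fixed point exactly when the jumps of $Y$ do not accumulate under any ordinary control (Theorem~\ref{th:fixed}).

The third result (Theorem~\ref{th:attain}) concerns attainment in the original problem and has content even for finite chains. Let $U$ be compact, let $\lambda$ be continuous in total variation and $f$ lower semicontinuous in $u$, and let $\ex\equiv0$ or $f\ge0$. An optimal admissible control exists if, for the jumps leaving each level set of $h$ with at least two points, $h$ is a sufficient statistic for the action. Conversely, any exit kernel from such a level set that violates this condition belongs to a model with no optimal control. The converse works one level set at a time: it keeps that exit kernel but chooses the cost and the other rates.

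This also corrects a point in \cite{C20}, which we always cite in its arXiv version. The proof of \eqref{eq:formula} there uses the assertion \cite[Theorem 4.4]{C20} that every policy of the separated problem is reproduced by an admissible control. Applied to an optimal policy, this would give an optimal control. Example~\ref{ex:four} has four states, satisfies all the hypotheses of \cite{C20} and has no optimal control. We therefore take no result from \cite{C20}. The formula itself is confirmed by \eqref{eq:main}, with the separated problem understood as in Remark~\ref{rem:weight}.

Let us turn to related work. For finite chains, the noise-free filter was found by Confortola and Fuhrman \cite{CF13} and the control problem was treated in \cite{C18}. Filtering without control has since been extended to path-dependent signals \cite{BCC} and to non-explosive reaction networks \cite{RY}. Later control results deal with piecewise deterministic signals having bounded intensity and finitely many post-jump states \cite{BL}, and with finite chains observed in white noise \cite{CF26}. Unbounded rates are well understood under complete observation, see \cite{GPZ,FMS} and their references. We know of no counterpart of \eqref{eq:main} under partial observation. Closest to our third result are Fryer and Harms \cite[Appendix C]{FH}, who noticed that filtering and relaxation do not commute, and B\"auerle and Lange \cite[Remark 5.7]{BL}. The latter identify the action at the jump time as the obstacle to existence, and avoid it by regularizing the filter or by leaving the jumps uncontrolled.

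Several tools are classical. The reduction to the jump times goes back to Yushkevich \cite{Y} and Davis \cite{D}, and the use of strategic measures to Strauch \cite{S}. Marking a jump with its action is the idea of relaxed Poisson measures \cite{Ku}, and Proposition~\ref{prop:chatter} is a one-sided, randomized form of the chattering lemma. For uncontrolled chains, the link between explosion and uniqueness of bounded solutions is Reuter's criterion \cite{Re}.

Section~\ref{sec:filter} constructs the controlled process and its filter. Section~\ref{sec:sep} introduces the separated problem and proves the first two results. Section~\ref{sec:exist} treats existence, with two technical arguments postponed to the Appendices.

\subsection{Notation}
All spaces are nonempty standard Borel spaces, and \emph{measurable} means Borel. The set $\cP(E)$ of probability measures on $E$ carries the $\sigma$-algebra generated by the evaluation maps, so it is again standard Borel. For a measure $\theta$ we write $\|\theta\|$ for its total variation norm, $\theta(\varphi)=\int\varphi\,\dd\theta$, and $\varphi\theta$ for the measure with density $\varphi$. A real function is \emph{lower semianalytic} (l.s.a.) if its strict sublevel sets are analytic. Borel functions are l.s.a., and l.s.a.\ functions are universally measurable. We use the following facts.
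\begin{enumerate}
\item[(F1)] A measurable probability kernel into a product space has a jointly measurable disintegration \cite[Prop.~7.27]{BS}. Every measurable probability kernel is the image of the uniform law on $[0,1]$ under a jointly measurable map \cite[Lemma 3.22]{K}.
\item[(F2)] Let $\psi$ be bounded and l.s.a.\ on a Borel set $D\subset E\times E'$ with nonempty sections $D_x$. Then $x\mapsto\inf_{D_x}\psi(x,\cdot)$ is l.s.a., and for every $\varepsilon>0$ there is a universally measurable $\varepsilon$-minimizer. Integrals of bounded l.s.a.\ functions against measurable probability kernels are l.s.a.\ \cite[Props.~7.47, 7.48, 7.50]{BS}.
\item[(F3)] Let $E'$ be compact metric and let $\psi$ be bounded and measurable on $E\times E'$, with every $\psi(x,\cdot)$ lower semicontinuous. Then $\min_{E'}\psi(x,\cdot)$ is measurable in $x$ and is attained by a measurable selector \cite[Cor.~1]{BP}.
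\end{enumerate}

\section{The filtering problem}\label{sec:filter}

\subsection{Formulation}
The next hypothesis is in force throughout.

\begin{assumption}\label{ass:basic}
The maps $h\colon I\to O$ and $f\colon I\times U\to\R$ are measurable, $|f|\le C_f$ and $\beta>0$. The kernel $\lambda$ from $I\times U$ to $I$ is measurable and $\lambda(x,u,\{x\})=0$. With $\lambda(x,u):=\lambda(x,u,I)$, we have $\bar\lambda(x):=\sup_u\lambda(x,u)<\infty$ for every $x$.
\end{assumption}

The $k$-th jump of $X$ is described by its time $T_k$, the action $Z_k$ that causes it and its destination $\xi_k$. The \emph{record} of a finite trajectory $(\xi_0,T_1,Z_1,\xi_1,\dots,T_k,Z_k,\xi_k)$ consists of $h(\xi_0)$ followed by those triples $(T_i,Z_i,h(\xi_i))$ for which $h(\xi_i)\ne h(\xi_{i-1})$. Records belong to $\bigcup_{n\ge0}O\times((0,\infty)\times U\times O)^n$.

\begin{definition}
A \emph{strategy} is a measurable probability kernel $\sigma(t,r;\dd u)$, where $t\ge0$ and $r$ is a record. It is an \emph{admissible control} if it does not depend on the actions listed in $r$, and an \emph{ordinary control} if moreover its values are Dirac masses. These classes are denoted by $\cS\supset\cU_{ad}\supset\cU_0$.
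\end{definition}

The class $\cU_{ad}$ is the usual representation of the $\cP(U)$-valued processes that are predictable for $Y$, as in \cite[Remark 4.4]{C20}.

For $\mu\in\cP(I)$ and $\sigma\in\cS$ we construct $\p^\sigma_\mu$ by the Ionescu Tulcea theorem. Let $T_0=0$ and let $\xi_0$ have law $\mu$. Given the trajectory up to $T_k<\infty$, with record $r$, put $\sigma_t=\sigma(t,r;\cdot)$ until the next jump. The triple $(T_{k+1},Z_{k+1},\xi_{k+1})$ has conditional law
\begin{equation}\label{eq:law}
\exp\Bigl(-\int_{T_k}^t\!\int_U\lambda(\xi_k,u')\,\sigma_s(\dd u')\,\dd s\Bigr)\,\dd t\,\sigma_t(\dd u)\,\lambda(\xi_k,u,\dd z),\qquad t>T_k,
\end{equation}
and the missing mass goes to $T_{k+1}=\infty$. Set $\zeta=\lim_kT_k$ and $X_t=\xi_k$ on $[T_k,T_{k+1})$. For an admissible control, integrating out the $Z_k$ gives the process with rates $\int\lambda(X_{t-},u,\dd z)\sigma_t(\dd u)$ considered in \cite{C20}.

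Let $\tau_0=0$, let $\tau_n$ be the $n$-th jump time of $Y=h(X)$ on $[0,\zeta)$, or $\infty$ if there is none, and let $\tau_\infty=\lim_n\tau_n$. Note that $\tau_\infty\ge\zeta$. On $\{\tau_n<\infty\}$ we write $\rec_n$ for the record at time $\tau_n$ and $b_n$ for the action causing that jump. The quantities $J$, $V$, $V_0$ and $\ex$ are as in the Introduction.

\begin{rem}\label{rem:null}
Suppose that, for each $n$ and $\p^\sigma_\mu$-a.s.\ on $\{\tau_n<\infty\}$, we have $\sigma'(t,\rec_n)=\sigma(t,\rec_n)$ for a.e.\ $t>\tau_n$. Induction in \eqref{eq:law} shows that $\sigma'$ and $\sigma$ give the same law and the same cost. In particular, a Dirac-valued strategy can be replaced by an ordinary control. Indeed, $b_{n+1}$ is then a.s.\ the atom of $\sigma(\tau_{n+1},\rec_n)$, so the actions can be eliminated from the record recursively.
\end{rem}

\subsection{The filtering equation}
Let $\Delta_y=\{\nu\in\cP(I):\nu(h^{-1}(y))=1\}$. The \emph{effective simplex} $\Delta_e=\bigcup_y\Delta_y$ is Borel, since it consists of those $\nu$ for which $\nu\circ h^{-1}$ is a Dirac mass. By (F1) there is a jointly measurable map $(\theta,y)\mapsto H_y[\theta]\in\Delta_e$ which, for each $\theta\in\cP(I)$, is a conditional law of $\theta$ given $h=y$. We extend it to nonzero finite measures by normalization, and give it a fixed value if $\theta(I)\in\{0,\infty\}$. For $w$ bounded and l.s.a.\ on $\Delta_e$ and $\theta$ finite, put
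\[
\hat w(\theta)=\int_Ow(H_y[\theta])\,\theta\circ h^{-1}(\dd y).
\]
Then $\hat w$ is positively homogeneous and equals $w$ on $\Delta_e$.

Let $\cM$ be the set of measurable maps $m\colon[0,\infty)\to\cP(U)$, modulo null sets. It is standard Borel once $m$ is identified with $e^{-t}\dd t\,m_t(\dd u)$, and its a.e.\ Dirac-valued elements form a Borel subset $A$. By (F1) we fix a jointly measurable version of $(m,t)\mapsto m_t$, chosen Dirac-valued everywhere for $m\in A$. Regarding $m$ as a control that ignores the record, define
\begin{gather*}
\rho^{\nu,m}_t(C)=\p^m_\nu(X_t\in C,\ t<\tau_1\wedge\zeta),\\
\Lambda(\theta,u)(\dd z)=\int_I\theta(\dd x)\,\ind_{h(z)\ne h(x)}\,\lambda(x,u,\dd z).
\end{gather*}
The measure $\rho^{\nu,m}_t$ is linear in $\nu$ and measurable in $(\nu,m,t)$. Summing \eqref{eq:law} over the number of jumps preceding $\tau_1$ gives
\begin{equation}\label{eq:first}
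\p^m_\nu(\tau_1\in\dd t,\ b_1\in\dd u,\ X_{\tau_1}\in\dd z)=\dd t\,m_t(\dd u)\,\Lambda(\rho_t^{\nu,m},u)(\dd z).
\end{equation}
In particular $\Lambda(\rho^{\nu,m}_t,u)$ is finite $\dd t\,m_t(\dd u)$-a.e. Let $N(\nu,m;\dd t\,\dd p)$ be the image of \eqref{eq:first} under
\[
(t,u,z)\mapsto\bigl(t,H_{h(z)}[\Lambda(\rho^{\nu,m}_t,u)]\bigr),
\]
with the missing mass placed at an extra point $(\infty,\partial)$.

Given $\mu$ and $\sigma$, define on $\{\tau_n<\infty\}$ the element $m_n=\sigma(\tau_n+\cdot,\rec_n)$ of $\cM$, and the \emph{filter}
\begin{equation}\label{eq:filter}
\pi_0=H_{Y_0}[\mu],\qquad
\pi_{n+1}=H_{Y_{\tau_{n+1}}}\bigl[\Lambda\bigl(\rho^{\pi_n,m_n}_{\tau_{n+1}-\tau_n},b_{n+1}\bigr)\bigr].
\end{equation}
Both $m_n$ and $\pi_n$ are measurable functions of $\rec_n$. On $\{\tau_n=\infty\}$ we let $\pi_n=\partial$ and let $m_n$ be a fixed element of $A$.

\begin{proposition}\label{prop:filter}
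Under $\p^\sigma_\mu$, on $\{\tau_n<\infty\}$ and conditionally on $\rec_n$:
\begin{enumerate}
\item $X_{\tau_n}$ has law $\pi_n$;
\item the event $\{X_{\tau_n+t}\in C,\ \tau_n+t<\tau_{n+1}\wedge\zeta\}$ has probability $\rho_t^{\pi_n,m_n}(C)$;
\item $(\tau_{n+1}-\tau_n,b_{n+1},X_{\tau_{n+1}})$ has the law \eqref{eq:first} with $(\nu,m)=(\pi_n,m_n)$. Hence $(\tau_{n+1}-\tau_n,\pi_{n+1})$ has law $N(\pi_n,m_n;\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=0$, (1) is the definition of $H$. Assume (1) for some $n$. The record does not change between observed jumps. So, on each event $\{\tau_n=T_k<\infty\}$ and given the trajectory up to $T_k$, formula \eqref{eq:law} shows that the shifted trajectory up to and including $\tau_{n+1}$ is distributed as the trajectory up to $\tau_1$ under $\p^{m_n}_{\delta_x}$, with $x=X_{\tau_n}$. Conditioning on $\rec_n$ fixes $m_n$ and integrates $x$ against $\pi_n$. This gives (2) and (3). Finally, $\rec_{n+1}$ adds to $\rec_n$ the variables $\tau_{n+1}$, $b_{n+1}$ and $h(X_{\tau_{n+1}})$. Disintegrating \eqref{eq:first} with respect to them gives (1) for $n+1$.
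\end{proof}

We need a differential equation for $\rho$ only where the rates are bounded. Suppose $\lambda(x,u)\le R$ on $D\times U$, and define $\rho^D_t$ as $\rho_t^{\nu,m}$ with the further requirement that $X$ stay in $D$ on $[0,t]$. By Kolmogorov's forward equation for bounded rates, $\rho^D$ is the unique solution, among measures carried by $D$, of
\begin{equation}\label{eq:forward}
\begin{gathered}
\rho^D_t=\ind_D\nu+\int_0^t\!\int_U\cB_u\rho^D_s\,m_s(\dd u)\,\dd s,\\
\cB_u\theta(\dd z):=\ind_D(z)\int_D\theta(\dd x)\,\ind_{h(z)=h(x)}\lambda(x,u,\dd z)-\lambda(z,u)\,\theta(\dd z).
\end{gathered}
\end{equation}
Here $\|\cB_u\theta\|\le2R\|\theta\|$. For $D=I$, the normalization of $\rho_t$ is the flow of \cite{C20} and $\rho_t(I)$ is its survival function.

\section{The separated optimal control problem}\label{sec:sep}

\subsection{Formulation and fixed point equation}
A \emph{policy} $\mathbf a=(a_n)_{n\ge0}$ is a sequence of measurable maps $a_n(\pi_0,\tau_1,\pi_1,\dots,\tau_n,\pi_n)\in\cM$. Under $\bar\p^{\mathbf a}_\nu$ we start from $\pi_0=\nu\in\Delta_e$ and $\tau_0=0$, take $m_n=a_n(\pi_0,\dots,\tau_n,\pi_n)$, and draw $(\tau_{n+1}-\tau_n,\pi_{n+1})$ from $N(\pi_n,m_n;\cdot)$. The point $(\infty,\partial)$ is absorbing and free of cost. Define
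\begin{gather*}
g(\nu,m)=\int_0^\infty e^{-\beta t}\int_U\rho_t^{\nu,m}(f(\cdot,u))\,m_t(\dd u)\,\dd t,\\
\bar J(\nu,\mathbf a)=\bar\e^{\mathbf a}_\nu\sum_{n\ge0}e^{-\beta\tau_n}g(\pi_n,m_n),\qquad v(\nu)=\inf_{\mathbf a}\bar J(\nu,\mathbf a).
\end{gather*}
We have $|g(\nu,m)|\le\beta^{-1}C_f(1-\e^m_\nu e^{-\beta\tau_1})$. By telescoping, the expected sum of the absolute values of the terms is at most $C_f/\beta$. For $w$ bounded and l.s.a., put
\begin{equation}\label{eq:L}
\begin{split}
Lw(\nu,m)&=g(\nu,m)+\int e^{-\beta t}w(p)\,N(\nu,m;\dd t\,\dd p)\\
&=\int_0^\infty e^{-\beta t}\int_U\bigl[\rho_t^{\nu,m}(f(\cdot,u))+\hat w\bigl(\Lambda(\rho_t^{\nu,m},u)\bigr)\bigr]m_t(\dd u)\,\dd t,
\end{split}
\end{equation}
and $\cG w(\nu)=\inf_{\alpha\in A}Lw(\nu,\alpha)$.

\begin{rem}\label{rem:weight}
For bounded rates, $\cG$ is the operator of \cite{C20}. Under a relaxed action, $N$ weights the post-jump law associated with $u$ by the jump rate associated with $u$, as is standard for piecewise deterministic processes \cite{D}. The corresponding display in \cite{C20} has no such weight. The two conventions agree on $A$, and also when the rate of observed jumps does not depend on $u$.
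\end{rem}

\begin{proposition}\label{prop:DP}
Fix $c\in\R$ and $\cC\in\{A,\cM\}$. For $0\le n\le\infty$ let $w_n(\nu)$ be the infimum, over $\cC$-valued policies, of $\bar\e^{\mathbf a}_\nu\Phi_n$, where
\[
\Phi_n=\sum_{k<n}e^{-\beta\tau_k}g(\pi_k,m_k)+c\,e^{-\beta\tau_n}.
\]
Then $w_n$ is bounded and l.s.a., $w_{n+1}=\inf_{m\in\cC}Lw_n(\cdot,m)$ with $\infty+1=\infty$, and
\begin{equation}\label{eq:ident}
\hat w_n(\mu)=\inf_\sigma\e^\sigma_\mu\Bigl[\int_0^{\tau_n\wedge\zeta}e^{-\beta t}\int_Uf(X_t,u)\,\sigma_t(\dd u)\,\dd t+c\,e^{-\beta\tau_n}\Bigr].
\end{equation}
Here $\sigma$ ranges over $\cS$ if $\cC=\cM$, and over $\cU_0$ if $\cC=A$.
\end{proposition}

\begin{proof}
\textbf{Step 1: strategic measures.}
Consider sequences $(\pi_0,m_0,s_1,\pi_1,m_1,\dots)$ with $m_k\in\cC$, and put $\tau_k=s_1+\dots+s_k$. Let $\Sigma$ be the set of laws under which each $(s_{k+1},\pi_{k+1})$, given the earlier coordinates, has law $N(\pi_k,m_k;\cdot)$. This set is defined by countably many identities between integrals, so it is Borel. The map $P\mapsto P(\Phi_n)$ is measurable and bounded on $\Sigma$.

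Given $P\in\Sigma$, use (F1) to generate each $m_k$ from the earlier coordinates and an independent uniform variable. Freezing all the uniform variables yields a policy. Thus $P$ is a mixture of laws generated by $\cC$-valued policies from the same initial law $Q$. The infimum $W_n(Q)$ of $P(\Phi_n)$ over the $P\in\Sigma$ with initial law $Q$ is therefore also the infimum over policies. In particular $w_n(\nu)=W_n(\delta_\nu)$. By (F2), $w_n$ is l.s.a., and there is a universally measurable map $\nu\mapsto P_\nu\in\Sigma$ such that $P_\nu$ starts at $\nu$ and $P_\nu(\Phi_n)\le w_n(\nu)+\varepsilon$.

\textbf{Step 2: conditioning and pasting.}
Conditioning on $\pi_0$ gives $W_n(Q)\ge Q(w_n)$. Since $\int P_\nu\,Q(\dd\nu)\in\Sigma$, equality holds. Next, $\Phi_{n+1}=g(\pi_0,m_0)+e^{-\beta s_1}\Phi_n'$, where $\Phi'_n$ is $\Phi_n$ evaluated on the shifted sequence. Given $(s_1,\pi_1)$, the continuation of a policy is a policy, so $w_{n+1}\ge\inf_mLw_n(\cdot,m)$. Conversely, using $m$ at $\nu$ and continuing with $P_{\pi_1}$ gives an element of $\Sigma$ with value at most $Lw_n(\nu,m)+\varepsilon$.

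\textbf{Step 3: strategies and policies.}
Let $Q$ be the law of $H_{Y_0}[\mu]$, so that $W_n(Q)=\hat w_n(\mu)$. For a strategy $\sigma$, Proposition~\ref{prop:filter}(3) shows that the sequence built in \eqref{eq:filter} has a law $P\in\Sigma$ with initial law $Q$. If $\sigma\in\cU_0$, then all $m_k\in A$. By Proposition~\ref{prop:filter}(2), the cost accrued on $[\tau_k,\tau_{k+1}\wedge\zeta)$ has conditional mean $e^{-\beta\tau_k}g(\pi_k,m_k)$ given $\rec_k$. So the expectation in \eqref{eq:ident} equals $P(\Phi_n)$.

Conversely, let $\mathbf a$ be a policy. From a record, compute $\pi_k$ and $m_k=a_k(\pi_0,\dots,\tau_k,\pi_k)$ recursively by \eqref{eq:filter}, and use $(m_k)_{t-\tau_k}$ after the $k$-th observed jump. This strategy reproduces the law generated by $\mathbf a$ from $Q$, apart from the irrelevant actions at $\partial$. If $\mathbf a$ is $A$-valued, the strategy is Dirac-valued and Remark~\ref{rem:null} replaces it by an ordinary control.
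\end{proof}

Let $v_0$ be the restriction of $V_0$ to $\Delta_e$. The case $c=0$, $n=\infty$ gives
\begin{equation}\label{eq:values}
\hat v(\mu)=\inf_{\sigma\in\cS}J(\mu,\sigma),\qquad v=\inf_{m\in\cM}Lv(\cdot,m),\qquad V_0=\hat v_0,\qquad v_0=\cG v_0 .
\end{equation}

\begin{theorem}\label{th:fixed}
Under Assumption~\ref{ass:basic} the following are equivalent.
\begin{enumerate}
\item $\tau_\infty=\infty$ $\p_\mu^\sigma$-a.s.\ for every $\mu\in\cP(I)$ and every ordinary control $\sigma$.
\item $v_0$ is the only bounded l.s.a.\ fixed point of $\cG$.
\end{enumerate}
If they fail, $\cG$ has infinitely many bounded l.s.a.\ fixed points.
\end{theorem}

\begin{proof}
Assume (1). By Step 3 above, $\bar\e_\nu^{\mathbf a}e^{-\beta\tau_n}\to0$ for every $A$-valued policy. Let $w=\cG w$ be bounded and l.s.a. Iterating $w\le Lw$ gives
\begin{equation}\label{eq:iter}
w(\nu)\le\bar\e^{\mathbf a}_\nu\Bigl[\sum_{k<n}e^{-\beta\tau_k}g(\pi_k,m_k)+e^{-\beta\tau_n}w(\pi_n)\Bigr],
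\end{equation}
hence $w\le v_0$. By (F2) there are universally measurable maps $\alpha_k\colon\Delta_e\to A$ with $Lw(p,\alpha_k(p))\le w(p)+2^{-k}\varepsilon$. Fix $\nu$, and successively replace each $\alpha_k$ by a Borel map equal to it a.s.\ under the law of $\pi_k$. For the resulting policy, \eqref{eq:iter} holds in the reverse direction up to $2\varepsilon$. Hence $v_0\le w$.

If (1) fails, then $\e^\sigma_\mu e^{-\beta\tau_\infty}>0$ for some $\mu$ and some $\sigma\in\cU_0$. For each $c$, Proposition~\ref{prop:DP} with $\cC=A$ provides a bounded l.s.a.\ fixed point $w_\infty$. By \eqref{eq:ident}, $\hat w_\infty(\mu)\le C_f/\beta+c\,\e^\sigma_\mu e^{-\beta\tau_\infty}$, which tends to $-\infty$ as $c\to-\infty$.
\end{proof}

\subsection{Comparison with the original problem}
By \eqref{eq:values}, it remains to compare strategies with ordinary controls. An ordinary control knows its own actions, so we let it imitate a strategy by rapid sampling. With unbounded rates the laws of the whole trajectories need not converge. What survives is a lower bound on the likelihood of every finite trajectory.

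\begin{proposition}\label{prop:chatter}
If $f\le0$, then $V_0(\mu)\le J(\mu,\sigma)$ for all $\mu\in\cP(I)$ and $\sigma\in\cS$.
\end{proposition}

\begin{proof}
By (F1), $\sigma(t,r;\cdot)$ is the law of $\fru(t,r,\eta)$, with $\fru$ measurable and $\eta$ uniform on $[0,1]$. Split $[0,\zeta)$ into the intervals $[T_k,T_{k+1})$ and call the running time $t_{k+1}$. Then \eqref{eq:law} gives
\begin{equation}\label{eq:series}
-J(\mu,\sigma)=\sum_{k\ge0}\int_{0<t_1<\dots<t_{k+1}}\dd t\int_{[0,1]^{k+1}}\dd\eta\int_{I^{k+1}}\Gamma_{t,\eta}(\dd x)\,e^{-E}.
\end{equation}
Here $t_0=0$, $u_i=\fru(t_i,r_{i-1},\eta_i)$, $r_i$ is the record of $(x_0,t_1,u_1,x_1,\dots,t_i,u_i,x_i)$, and
\begin{gather*}
\Gamma_{t,\eta}(\dd x)=e^{-\beta t_{k+1}}|f(x_k,u_{k+1})|\,\mu(\dd x_0)\prod_{i=1}^k\lambda(x_{i-1},u_i,\dd x_i),\\
E=\sum_{i=0}^k\int_{t_i}^{t_{i+1}}\!\int_0^1\lambda\bigl(x_i,\fru(s,r_i,\eta')\bigr)\,\dd\eta'\,\dd s .
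\end{gather*}
For $\ell\in\N$ and a sequence $\omega=(\omega_j)_{j\ge0}$ in $[0,1]$, let $\sigma^{\ell,\omega}$ be the strategy that uses the action $\fru(t,r,\omega_{\lfloor\ell t\rfloor})$. It is Dirac-valued, so $V_0(\mu)\le J(\mu,\sigma^{\ell,\omega})$ by Remark~\ref{rem:null}. Its expansion is obtained from \eqref{eq:series} by substituting $\eta_i=\omega_{\lfloor\ell t_i\rfloor}$ and $\eta'=\omega_{\lfloor\ell s\rfloor}$ instead of integrating these variables. Call the resulting exponent $E^{\ell,\omega}$.

Now let the $\omega_j$ be independent and uniform, and fix $k$ and $t$. For large $\ell$ the indices $\lfloor\ell t_i\rfloor$, $1\le i\le k+1$, are distinct. Then $\eta$ is uniform on $[0,1]^{k+1}$ and independent of the remaining coordinates $\omega'$ of $\omega$. Neither $\Gamma_{t,\eta}$ nor the records $r_i$, as functions of $x$, depend on $\omega'$. The times $s$ at which $E^{\ell,\omega}$ uses a coordinate of $\eta$ in place of $\eta'$ form a set of measure at most $(k+1)/\ell$. Jensen's inequality therefore gives, for every $(\eta,x)$,
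\[
\int e^{-E^{\ell,\omega}}\,\dd\omega'\ \ge\ \exp\Bigl(-E-\frac{k+1}{\ell}\max_{0\le i\le k}\bar\lambda(x_i)\Bigr)\ \xrightarrow[\ell\to\infty]{}\ e^{-E}.
\]
All the terms in \eqref{eq:series} are nonnegative. By Tonelli's theorem and Fatou's lemma, applied first in $(\eta,x)$ and then in $(k,t)$,
\[
V_0(\mu)\le\limsup_{\ell\to\infty}\int J(\mu,\sigma^{\ell,\omega})\,\dd\omega\le J(\mu,\sigma).\qedhere
\]
\end{proof}

\begin{theorem}[Separation]\label{th:sep}
Under Assumption~\ref{ass:basic}, for every $\mu\in\cP(I)$,
\[
\hat v(\mu)\le V(\mu)\le V_0(\mu)\le\hat v(\mu)+\frac{\sup f^+}{\beta}\,\ex(\mu).
\]
In particular, if $\ex(\mu)=0$ or $f\le0$, then
\[
V(\mu)=V_0(\mu)=\int_Ov(H_y[\mu])\,\mu\circ h^{-1}(\dd y).
\]
If $\ex\equiv0$, then $v$ is the unique bounded l.s.a.\ fixed point of $\cG$.
\end{theorem}

\begin{proof}
The first two inequalities follow from \eqref{eq:values} and $\cS\supset\cU_{ad}\supset\cU_0$. Put $\kappa=\sup f^+$, and let $J'$ and $V_0'$ correspond to the cost rate $f-\kappa\le0$. For every strategy,
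\[
J(\mu,\sigma)=J'(\mu,\sigma)+\frac\kappa\beta\bigl(1-\e^\sigma_\mu e^{-\beta\zeta}\bigr).
\]
By Proposition~\ref{prop:chatter},
\[
V_0(\mu)\le V_0'(\mu)+\frac\kappa\beta\le J'(\mu,\sigma)+\frac\kappa\beta\le J(\mu,\sigma)+\frac\kappa\beta\,\ex(\mu).
\]
Take the infimum over $\cS$. If $\ex\equiv0$, then $v=v_0$ and $\tau_\infty\ge\zeta=\infty$ a.s., so Theorem~\ref{th:fixed} applies.
\end{proof}

The condition $\ex\equiv0$ concerns only strategies based on the observation. It is strictly weaker than non-explosion under complete observation, which is what Lyapunov conditions provide.

\begin{example}
Let $U=\{-1,1\}$. The states are the pairs $(k,j)\in\N\times U$, with $h(k,j)=k$, and one absorbing state forming its own level set. The process leaves $(k,j)$ at rate $2^k$. If $u=j$ it moves to $(k+1,\pm1)$ with equal probabilities, and otherwise it is absorbed. A controller who sees $j$ can make $X$ explode. Under any strategy, each step after the first is survived with conditional probability $1/2$, so $\ex\equiv0$. Moreover $\cG(w+1)-\cG w=2^k/(\beta+2^k)$ on $\Delta_k$, so $\cG$ is not a contraction in the supremum norm.
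\end{example}

\begin{proposition}[Sharpness]\label{prop:sharp}
For all $\beta>0$ and $0<c<1$ there is a model satisfying Assumption~\ref{ass:basic}, with $I$ countable, $|U|=|O|=2$ and $\sup f^+=1$, and there is an initial law $\mu$, such that
\[
V(\mu)-\hat v(\mu)>c\,\ex(\mu)/\beta>0 .
\]
\end{proposition}

\begin{proof}
Let $U=\{-1,1\}$, and fix $K,M>0$ and $\delta\in(0,1)$. The states are the integer pairs $(k,j)$ with $k\ge0$ and a point $*$, on all of which $h=0$, together with the points $\pm1$, on which $h=1$. Call $(k,j)$ a \emph{trap} if $|j|>Kk^{2/3}$. Traps and the points $\pm1$ are absorbing. Under the action $u$, any other pair $(k,j)$ jumps to $(k+1,j+u)$ at rate $2^k$, and $*$ jumps to $u$ at rate $1$. Put $f=1$ on traps, $f(z,u)=-M\ind_{z=u}$ for $z=\pm1$, and $f=0$ elsewhere. Let $\mu$ give mass $1-\delta$ to $(0,0)$ and mass $\delta$ to $*$. Before $\tau_1$ a strategy is a deterministic $m\in\cM$, and we write $\bar u(t)=\int u\,m_t(\dd u)$.

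\textbf{Start at $(0,0)$.} Let $S_k$ be the partial sums of independent exponential variables with rates $1,2,4,\dots$. Their limit $S$ is finite and has a density $d$. Given $(S_k)$, let the signs $Z_k$ be independent with means $\bar u(S_k)$. Until it is trapped, $X$ is at $(k,Z_1+\dots+Z_k)$ at time $S_k$. Condition on $(S_k-S_1)_k$ and integrate over $S_1$. Continuity of translations in $L^1_{\rm loc}$ and bounded convergence give $\e|\bar u(S_k)-\bar u(S)|\to0$. The conditional variance of $(Z_1+\dots+Z_k)/k$ is at most $1/k$, so this average tends to $\bar u(S)$ in probability. If no trap is reached, the average tends to $0$. Hence a trap is reached a.s.\ on $\{\bar u(S)\ne0\}$, and the cost is at least
\[
\beta^{-1}\int_0^\infty e^{-\beta t}\ind_{\bar u(t)\ne0}\,d(t)\,\dd t .
\]

\textbf{Start at $*$.} After a jump at time $t$, an admissible control matches the new state with probability at most $(1+|\bar u(t)|)/2$. With $c_*=-M/(\beta(1+\beta))$, its cost is at least
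\[
c_*+\frac M{2\beta}\int_0^\infty e^{-(1+\beta)t}\ind_{\bar u(t)=0}\,\dd t .
\]

\textbf{Conclusion.} The two bounds give
\[
V(\mu)\ge\delta c_*+\frac1\beta\int_0^\infty e^{-\beta t}\min\bigl\{(1-\delta)d(t),\ \delta Me^{-t}/2\bigr\}\,\dd t .
\]
The strategy that keeps $\bar u\equiv0$ and uses $b_1$ after $\tau_1$ costs at most $\delta c_*+\varepsilon_K/\beta$, where $\varepsilon_K$ is the probability that a simple symmetric walk is trapped. Hoeffding's inequality gives $\varepsilon_K\le2\sum_{k\ge1}\exp(-K^2k^{1/3}/2)\to0$. Letting $K,M\to\infty$ and then $\delta\to0$, we can thus arrange $V(\mu)-\hat v(\mu)>c\,\e e^{-\beta S}/\beta$. Since $\zeta\in\{S,\infty\}$, we have $\ex(\mu)\le\e e^{-\beta S}$. Finally, $\ex(\mu)>0$ by Theorem~\ref{th:sep}.
\end{proof}

In this model no ordinary control explodes, since for such a control $|\bar u|\equiv1$. So the supremum defining $\ex$ cannot be restricted to $\cU_0$.

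\section{Existence of optimal controls}\label{sec:exist}

\begin{assumption}\label{ass:cont}
\mbox{}
\begin{enumerate}
\item $U$ is a compact metric space.
\item For each $x$, the map $u\mapsto\lambda(x,u,\cdot)$ is continuous in total variation and $u\mapsto f(x,u)$ is lower semicontinuous.
\item Either $f\ge0$ or $\ex\equiv0$.
\end{enumerate}
\end{assumption}

If $\ex\equiv0$, adding a constant to $f$ changes all costs by the same amount. In the existence proofs we may therefore take $f\ge0$. By continuity, $\bar\lambda$ is measurable. The space $\cM$ is compact and metrizable under weak convergence of $e^{-t}\dd t\,m_t(\dd u)$, which is the Young topology.

\begin{proposition}\label{prop:stationary}
Under Assumptions~\ref{ass:basic} and \ref{ass:cont}, $v$ is measurable and there is a measurable $a^\star\colon\Delta_e\to\cM$ such that the policy $m_n=a^\star(\pi_n)$ is optimal for every starting point. It can be chosen so that $a^\star(\delta_x)$ is a constant ordinary action whenever $\{x\}$ is a level set of $h$.
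\end{proposition}

\begin{proof}
Take $w_n$, $n<\infty$, from Proposition~\ref{prop:DP} with $\cC=\cM$ and $c=0$. By \eqref{eq:ident} and homogeneity, $\hat w_n$ is an infimum of functionals $\theta\mapsto\theta(\varphi)$ with $0\le\varphi\le C_f/\beta$. It is therefore nonnegative, nondecreasing and Lipschitz in total variation. By Lemma~\ref{lem:lsc}, $Lw_n(\nu,\cdot)$ is lower semicontinuous. Starting from $w_0=0$, (F3) shows inductively that every $w_n$ is measurable.

Since $f\ge0$, the $w_n$ increase to some $w\le v$. Then $Lw=\sup_nLw_n$ is measurable, and lower semicontinuous in $m$. On a compact space, minima commute with increasing limits of lower semicontinuous functions, so $w=\min_mLw(\cdot,m)$. Let $a^\star$ be any measurable minimizer, which exists by (F3). Iterating $w=Lw(\cdot,a^\star)$ and using $w\ge0$ shows that this policy costs at most $w$. Hence $w=v$ and the policy is optimal.

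Constant ordinary actions form a compact subset of $\cM$. By (F3) we may let $a^\star$ be such an action on the Borel set where one of them attains the minimum. If $\{x\}$ is a level set, then $\rho^{\delta_x,m}_t=\chi_t\delta_x$ with $\chi_t=\exp(-\int_0^t\!\int\lambda(x,u)m_s(\dd u)\dd s)$. In this case \eqref{eq:L} reads
\[
Lv(\delta_x,m)=\int_0^\infty\!\!\int_ULv(\delta_x,\delta_u)\,(\beta+\lambda(x,u))\,e^{-\beta t}\chi_t\,m_t(\dd u)\,\dd t .
\]
This is an average of the values of constant actions, so one of them attains the minimum.
\end{proof}

The policy $a^\star$ uses the actions $b_n$ through \eqref{eq:filter}, and an admissible control cannot. We now identify when they are superfluous.

For finite measures on $I$, write $\theta\sim\theta'$ if $\theta=(\varphi\circ h)(\theta+\theta')$ for some measurable $\varphi\colon O\to[0,1]$. This says that $h$ is a sufficient statistic for the pair. We use a theorem of Halmos and Savage \cite[Theorems 1--3]{HS}.
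\begin{enumerate}
\item[(F4)] If a dominated family of finite measures satisfies $\theta\sim\theta'$ pairwise, then there is a finite measure $\Theta$ with respect to which every member has a density of the form $\varphi\circ h$.
\end{enumerate}
The relation $\sim$ is closed in total variation. Indeed, suppose $\theta_j=(\varphi_j\circ h)(\theta_j+\theta_j')$, with $\theta_j\to\theta$ and $\theta'_j\to\theta'$. Then $\|\theta-(\varphi_j\circ h)(\theta+\theta')\|\to0$, and the functions of $h$ form a closed subspace of $L^1(\theta+\theta')$.

\begin{definition}
A level set $h^{-1}(y)$ is \emph{neutral} if it has at most one point, or if $\Lambda(\nu,u)\sim\Lambda(\nu,u')$ for all $u,u'\in U$ and all $\nu\in\Delta_y$ under which $\bar\lambda$ is essentially bounded.
\end{definition}

Neutrality of $F=h^{-1}(y)$ depends only on the rates from $F$ to $I\setminus F$. By closedness and truncation, it is equivalent to ask that $\Lambda(\nu,u)\sim\Lambda(\nu,u')$ whenever both measures are finite.

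\begin{theorem}[Attainment]\label{th:attain}
Let Assumptions~\ref{ass:basic} and \ref{ass:cont} hold.
\begin{enumerate}
\item If every level set is neutral, then for every $\mu\in\cP(I)$ there is $\sigma\in\cU_{ad}$ with $J(\mu,\sigma)=V(\mu)=\hat v(\mu)$.
\item Suppose that a level set $F$ is not neutral. Then there is a model with the same $I,O,U,h,\beta$ and the same rates from $F$ to $I\setminus F$, satisfying both Assumptions with $\ex\equiv0$, in which all other level sets are neutral and, for some initial law, no admissible control is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) is proved in Appendix~\ref{app:nec}. For (1), let $\sigma^\star$ be the strategy associated with $a^\star$ in Step 3 of Proposition~\ref{prop:DP}, so that $J(\mu,\sigma^\star)=\hat v(\mu)$. We claim that, $\p^{\sigma^\star}_\mu$-a.s.\ on $\{\tau_{n+1}<\infty\}$,
\begin{equation}\label{eq:unmarked}
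\pi_{n+1}=H_{Y_{\tau_{n+1}}}\Bigl[\int_U\Lambda(\rho^{\nu,m}_t,u)\,m_t(\dd u)\Bigr],\qquad(\nu,m,t)=(\pi_n,m_n,\tau_{n+1}-\tau_n).
\end{equation}
The recursion \eqref{eq:unmarked}, with $m_n=a^\star(\pi_n)$, does not involve the $b_n$, so it defines an admissible control. Given the claim, Remark~\ref{rem:null} shows that this control costs $\hat v(\mu)\le V(\mu)$, which proves (1).

If $\nu$ is carried by a one-point level set, then $m$ is a constant ordinary action and the claim is immediate. Otherwise put $\theta_u=\Lambda(\rho_t^{\nu,m},u)$ and $\bar\theta=\int\theta_u\,m_t(\dd u)$. By \eqref{eq:first}, $\bar\theta$ is finite for a.e.\ $t$. Fix such a $t$. The set $U'$ of those $u$ for which $\theta_u$ is finite has full $m_t$-measure. For $u\in U'$, the measure $\theta_u$ is the limit in total variation of $\theta_u^R=\Lambda(\ind_{\bar\lambda\le R}\,\rho^{\nu,m}_t,u)$ as $R\to\infty$. Each map $u\mapsto\theta_u^R$ is continuous. So the family $(\theta_u)_{u\in U'}$ is separable in total variation, hence dominated. By neutrality and closedness, its members are pairwise related by $\sim$.

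Take $\Theta$ from (F4). Then $y\mapsto H_y[\Theta]$ is a conditional law given $h$ for every $\theta_u$, $u\in U'$, and hence also for $\bar\theta$. By uniqueness of conditional laws,
\[
H_y[\theta_u]=H_y[\Theta]=H_y[\bar\theta]\qquad\text{for }m_t(\dd u)\,\theta_u\circ h^{-1}(\dd y)\text{-a.e. }(u,y).
\]
The two outer terms are jointly measurable in $(\nu,m,t,u,y)$, so \eqref{eq:unmarked} follows from Proposition~\ref{prop:filter}(3).
\end{proof}

\begin{rem}
For finite $I$ the condition is explicit. Let $F$ have at least two points, and let $K_u$ be the matrix of rates from $F$ to another level set $F'$. Then $F$ is neutral if and only if, for each $F'$, either all the $K_u$ are multiples of one matrix, or all their rows are multiples of one vector.

Indeed, neutrality says that $\nu K_u$ and $\nu K_{u'}$ are always linearly dependent, and either alternative implies this. Conversely, dependence is a homogeneous polynomial condition, so it extends to all real vectors $\nu$. If some $K_u$ has rank at least two, write $\nu K_{u'}=c(\nu)\,\nu K_u$ whenever $\nu K_u\ne0$. By linearity, $c$ agrees at any two vectors with independent images, so it is constant. If all ranks are at most one, a strictly positive $\nu$ gives the second alternative.
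\end{rem}

The simplest instance of part (2) can be checked by hand.

\begin{example}\label{ex:four}
Let $U=\{-1,1\}$, $I=\{0,1\}\times U$ and $h(y,j)=y$. Under the action $u$, the state $(0,-u)$ jumps to $(0,u)$ at rate $1$, and each state $(0,j)$ jumps to $(1,u)$ at rate $1$. The states $(1,j)$ are absorbing. Put $f((0,j),u)=ju$ and $f((1,j),u)=-ju$, and let $\mu$ be uniform on $h^{-1}(0)$.

Let $\bar u_t$ be the mean action before $\tau_1$, and let $p_t$ be the mean of $j$ given $\tau_1>t$. Then $\dot p=\bar u-p$ and $p_0=0$. After a jump at time $t$, the best admissible continuation costs $-e^{-\beta t}|\bar u_t|/\beta$. Integrating by parts, the least cost compatible with $\bar u$ is
\[
\int_0^\infty e^{-(1+\beta)t}\Bigl(p_t\bar u_t-\frac{|\bar u_t|}\beta\Bigr)\dd t
=\int_0^\infty e^{-(1+\beta)t}\Bigl(\frac{3+\beta}2\,p_t^2-\frac{|\bar u_t|}\beta\Bigr)\dd t .
\]
Rapid alternation of the two actions shows that $V(\mu)=-1/(\beta(1+\beta))$. To attain this value one would need $|\bar u|=1$ a.e.\ and $p\equiv0$, but the latter forces $\bar u=0$ a.e.
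\end{example}

\begin{thebibliography}{99}
\bibitem{BCC} E.~Bandini, A.~Calvia and K.~Colaneri, Stochastic filtering of a pure jump process with predictable jumps and path-dependent local characteristics, arXiv:2004.12944.
\bibitem{BL} N.~B\"auerle and D.~Lange, Optimal control of partially observable piecewise deterministic Markov processes, \emph{SIAM J. Control Optim.} 56 (2018); arXiv:1706.09142.
\bibitem{BS} D.~P.~Bertsekas and S.~E.~Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.
\bibitem{BP} L.~D.~Brown and R.~Purves, Measurable selections of extrema, \emph{Ann. Statist.} 1 (1973), 902--912.
\bibitem{C18} A.~Calvia, Optimal control of continuous-time Markov chains with noise-free observation, \emph{SIAM J. Control Optim.} 56 (2018); arXiv:1707.07202.
\bibitem{C20} A.~Calvia, Stochastic filtering and optimal control of pure jump Markov processes with noise-free partial observation, arXiv:1803.06929; journal version in \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 25.
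\bibitem{CF13} F.~Confortola and M.~Fuhrman, Filtering of continuous-time Markov chains with noise-free observation and applications, \emph{Stochastics} 85 (2013); arXiv:1009.1039.
\bibitem{CF26} F.~Confortola and M.~Fuhrman, Partially observed controlled Markov chains and optimal control of the Wonham filter, arXiv:2602.16392.
\bibitem{D} M.~H.~A.~Davis, \emph{Markov Models and Optimization}, Chapman \& Hall, 1993.
\bibitem{FMS} E.~A.~Feinberg, M.~Mandava and A.~N.~Shiryaev, Sufficiency of Markov policies for continuous-time jump Markov decision processes, arXiv:2003.01342.
\bibitem{FH} R.~Fryer and P.~Harms, Two-armed restless bandits with imperfect information: stochastic control and indexability, arXiv:1506.07291.
\bibitem{GPZ} X.~Guo, A.~Piunovskiy and Y.~Zhang, Note on discounted continuous-time Markov decision processes with a lower bounding function, arXiv:1612.00744.
\bibitem{HS} P.~R.~Halmos and L.~J.~Savage, Application of the Radon--Nikodym theorem to the theory of sufficient statistics, \emph{Ann. Math. Statist.} 20 (1949), 225--241.
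\bibitem{K} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{Ku} H.~J.~Kushner, Jump-diffusions with controlled jumps: existence and numerical methods, \emph{J. Math. Anal. Appl.} 249 (2000), 179--198.
\bibitem{RY} M.~Rathinam and M.~Yu, State and parameter estimation from exact partial state observation in stochastic reaction networks, arXiv:2010.04346.
\bibitem{Re} G.~E.~H.~Reuter, Denumerable Markov processes and the associated contraction semigroups on $l$, \emph{Acta Math.} 97 (1957), 1--46.
\bibitem{S} R.~E.~Strauch, Negative dynamic programming, \emph{Ann. Math. Statist.} 37 (1966), 871--890.
\bibitem{Y} A.~A.~Yushkevich, On reducing a jump controllable Markov model to a model with discrete time, \emph{Theory Probab. Appl.} 25 (1980), 58--69.
\end{thebibliography}

\appendix

\section{Lower semicontinuity of the one-step cost}

\begin{lemma}\label{lem:lsc}
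Let Assumptions~\ref{ass:basic} and \ref{ass:cont} hold with $f\ge0$. Let $w$ be bounded and l.s.a., with $\hat w$ nonnegative, nondecreasing and Lipschitz in total variation. Then $Lw(\nu,\cdot)$ is lower semicontinuous on $\cM$ for every $\nu\in\Delta_e$.
\end{lemma}

\begin{proof}
Write $\ell(\theta,u)=\theta(f(\cdot,u))+\hat w(\Lambda(\theta,u))$ and $D=\{\bar\lambda\le R\}$. By any time $t<\zeta$ the process has visited finitely many states, so $\rho^D_t\uparrow\rho_t$ as $R\to\infty$. Whenever $\Lambda(\rho_t,u)$ is finite, $\Lambda(\rho^D_t,u)$ increases to it in total variation. Hence $\ell(\rho_t^D,u)\uparrow\ell(\rho_t,u)$ for $\dd t\,m_t(\dd u)$-a.e.\ $(t,u)$. By monotone convergence it suffices to prove, for fixed $R$, the lower semicontinuity of
\[
m\mapsto\int_0^\infty e^{-\beta t}\int_U\ell(\rho^D_t,u)\,m_t(\dd u)\,\dd t .
\]
On measures carried by $D$, the maps $\cB_u\theta$, $\Lambda(\theta,u)$ and $\ell(\theta,u)$ are Lipschitz in $\theta$, uniformly in $u$. The first two are continuous in $u$ by dominated convergence. So, by Fatou's lemma, $\ell$ is jointly lower semicontinuous.

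Let $m^j\to m$, and let $z^j$ and $z$ be the corresponding solutions of \eqref{eq:forward}. Then
\[
\|z^j_t-z_t\|\le2R\int_0^t\|z^j_s-z_s\|\,\dd s+\varepsilon_j(t),\qquad
\varepsilon_j(t)=\Bigl\|\int_0^t\!\int_U\cB_uz_s\,(m^j_s-m_s)(\dd u)\,\dd s\Bigr\| .
\]
The map $(s,u)\mapsto\cB_uz_s$ is continuous on the compact set $[0,t]\times U$. By a partition of unity, it is a uniform limit of finite sums $\sum_i\psi_i(s,u)\theta_i$ with $\psi_i$ real and continuous. Hence $\varepsilon_j(t)\to0$. Since $\varepsilon_j(t)\le4Rt$, Gronwall's lemma gives $\|z_t^j-z_t\|\to0$ for every $t$. We may thus replace $z^j$ by $z$ in the $j$-th integral, with an error tending to zero. The function $e^{(1-\beta)t}\ell(z_t,u)$ is nonnegative and lower semicontinuous, so the portmanteau theorem concludes the proof.
\end{proof}

\section{Level sets that are not neutral}\label{app:nec}

We prove Theorem~\ref{th:attain}(2). Outside $F$ we choose a cost that makes it valuable to know which of two actions caused the exit. Inside $F$ we force these two actions to be mixed.

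\textbf{Step 1: a segment of laws.}
Let $F=h^{-1}(y)$. There are $u_+,u_-\in U$ and $\nu\in\Delta_y$, carried by $D=F\cap\{\bar\lambda\le C_0\}$ for some $C_0$, such that $\theta_\pm=\Lambda(\nu,u_\pm)$ satisfy $\theta_+\not\sim\theta_-$. We may assume that $\nu$ is not a Dirac mass. Otherwise we move a small mass to a second point of $F$, enlarge $C_0$, and use that $\sim$ is closed. Choose a Borel set $C$ with $0<\nu(C)<1$, and put
\[
\psi=\ind_C-\nu(C),\qquad\nu_p=(1+p\psi)\nu\in\Delta_y,\quad|p|\le1 .
\]
Since $\nu_p(\psi)=p\,\nu(\psi^2)$, every affine function of $p$ is of the form $\nu_p(\varphi)$ with $\varphi$ bounded and measurable. Fix a continuous $s\colon U\to[-1,1]$ with $s(u_\pm)=\pm1$. From now on $v$ and $V$ refer to the model under construction.

\textbf{Step 2: the model outside $F$.}
Let $\Theta=\theta_++\theta_-$ and $q=\dd\theta_+/\dd\Theta$. Let $\gamma$ be a bounded version of $q-\e_\Theta[q\mid h]$. Make every $z\notin F$ absorbing, with $f(z,u)=s(u)\gamma(z)$. The level sets other than $F$ are then neutral, and on them $v(\nu')=-|\nu'(\gamma)|/\beta$. Hence
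\begin{equation}\label{eq:outside}
\hat v(\theta)=-\beta^{-1}\|(\gamma\theta)\circ h^{-1}\|\qquad\text{for $\theta$ carried by }I\setminus F .
\end{equation}
This functional is concave, homogeneous and continuous. We have $\hat v(\Theta)=0$, whereas $\theta_+(\gamma)=\Theta(\gamma^2)>0$ because $\theta_+\not\sim\theta_-$. Put $G_u(p)=\hat v(\Lambda(\nu_p,u))$. It follows that
\begin{equation}\label{eq:strict}
\hat v\bigl(\Lambda(\nu_p,u_+)+\Lambda(\nu_p,u_-)\bigr)>G_{u_+}(p)+G_{u_-}(p)
\end{equation}
at $p=0$, and hence near $0$.

The concave functions $G_{u_\pm}$ have second-order Taylor expansions at almost every point. Choose such a point $p_0\in(-1,1)$ at which \eqref{eq:strict} holds. Since $G_{u_\pm}$ are bounded, there is $C_1$ with
\begin{equation}\label{eq:taylor}
G_{u_\pm}(p)\ge G_{u_\pm}(p_0)+G'_{u_\pm}(p_0)(p-p_0)-C_1(p-p_0)^2,\qquad|p|\le1 .
\end{equation}
The initial law will be $\mu=\nu_{p_0}$.

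\textbf{Step 3: the rates inside $F$.}
Let $k(x,u)=\lambda(x,u,I\setminus F)$ and let $R>C_0$. For $x\in D$, take $(R-k(x,u))\ind_{z\ne x}\,\nu_{s(u)}(\dd z)$ as the rates from $x$ into $F$. For $x\in F\setminus D$, take them to be zero. The new kernel is continuous in $u$. From $D$ the process jumps at rate at most $R$ and stays in $D$ until it is absorbed, so $\ex\equiv0$.

The omitted jumps from $x$ to $x$ would cancel in \eqref{eq:forward}, so
\[
\cB_u\theta=-R\theta+\theta(R-k(\cdot,u))\,\nu_{s(u)} .
\]
Put $r_u(p)=\nu_p(k(\cdot,u))$, which is affine in $p$, and $d_u(p)=(R-r_u(p))(s(u)-p)$. Substitution in \eqref{eq:forward} shows that $\rho_t^{\mu,m}=\chi_t\nu_{p_t}$, where $(\chi_t,p_t)$ starts from $(1,p_0)$ and solves
\begin{equation}\label{eq:ode}
\dot\chi_t=-\chi_t\int_Ur_u(p_t)\,m_t(\dd u),\qquad\dot p_t=\int_Ud_u(p_t)\,m_t(\dd u).
\end{equation}
Here $\chi_t>0$, and $p_t$ stays in $[-1,1]$ because $d_u(1)\le0\le d_u(-1)$.

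\textbf{Step 4: the cost inside $F$.}
Let $\phi(p)=-p^2/2$ and $\Psi_u=\phi'd_u-(\beta+r_u)\phi$. Then $\Psi_u(p)$ equals $R(p^2-s(u)p)$ plus a polynomial that does not depend on $R$. Neither $p_0$ nor $C_1$ depends on $R$, so we can fix $R$ with $\Psi_{u_\pm}''\ge2C_1+2$ on $[-1,1]$.

By Step 1, we can define $f(\cdot,u_\pm)$ on $F$ so that $p\mapsto-\nu_p(f(\cdot,u_\pm))$ is the tangent line of $\Psi_{u_\pm}+G_{u_\pm}$ at $p_0$. For every other $u$, let $f(\cdot,u)$ on $F$ be one constant that exceeds both $\sup_Ff(\cdot,u_\pm)$ and $1+\sup_{u,p}|\Psi_u(p)+G_u(p)|$. Then $f$ is bounded, measurable and lower semicontinuous in $u$. Set
\[
E_u(p)=\nu_p(f(\cdot,u))+G_u(p)+\Psi_u(p).
\]
By \eqref{eq:taylor} and these choices,
\[
E_{u_\pm}(p)\ge(p-p_0)^2,\qquad E_{u_\pm}(p_0)=0,\qquad E_u\ge1\quad\text{for }u\ne u_\pm .
\]

\textbf{Step 5: the unique minimizer.}
By \eqref{eq:ode}, the derivative of $e^{-\beta t}\chi_t\phi(p_t)$ is $e^{-\beta t}\chi_t\int\Psi_u(p_t)m_t(\dd u)$. Hence \eqref{eq:L} becomes
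\[
Lv(\mu,m)=\phi(p_0)+\int_0^\infty e^{-\beta t}\chi_t\int_UE_u(p_t)\,m_t(\dd u)\,\dd t .
\]
The integral vanishes exactly when $p_t\equiv p_0$ and $m_t$ is carried by $\{u_+,u_-\}$ for a.e.\ $t$. Since $d_{u_+}(p_0)>0>d_{u_-}(p_0)$, this means that $m$ is the constant
\[
m^\star=c\,\delta_{u_+}+(1-c)\,\delta_{u_-},\qquad c\,d_{u_+}(p_0)+(1-c)\,d_{u_-}(p_0)=0,
\]
with $0<c<1$. So $m^\star$ is the only minimizer of $Lv(\mu,\cdot)$. By \eqref{eq:values} and Theorem~\ref{th:sep}, $V(\mu)=v(\mu)=Lv(\mu,m^\star)$.

\textbf{Step 6: no admissible control is optimal.}
Let $\sigma\in\cU_{ad}$ use $m$ before $\tau_1$, and put $\bar\theta_t=\int\Lambda(\rho^{\mu,m}_t,u)\,m_t(\dd u)$. The pair $(\tau_1,X_{\tau_1})$ has law $\dd t\,\bar\theta_t(\dd z)$. After $\tau_1$ the control depends on this pair only through $(t,h(z))$. Since $|s|\le1$, formula \eqref{eq:outside} and then the triangle inequality give
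\[
J(\mu,\sigma)\ \ge\ g(\mu,m)+\int_0^\infty e^{-\beta t}\,\hat v(\bar\theta_t)\,\dd t\ \ge\ Lv(\mu,m)\ \ge\ V(\mu).
\]
If $m\ne m^\star$, the last inequality is strict. If $m=m^\star$, the middle one is strict. Indeed, the function
\[
a\mapsto\hat v\bigl(a\Lambda(\mu,u_+)+(1-a)\Lambda(\mu,u_-)\bigr)-aG_{u_+}(p_0)-(1-a)G_{u_-}(p_0)
\]
is concave on $[0,1]$, vanishes at the endpoints and is positive at $1/2$ by \eqref{eq:strict}. It is therefore positive at $c$. In both cases $J(\mu,\sigma)>V(\mu)$. \qed

\end{document}
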